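# A Short Proof of the Bias Bound for Preconditioned Stochastic Thermodynamic Integration with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nguyen, Şimşekli, Richard and Cemgil bounded the bias of a marginal likelihood estimator that combines thermodynamic integration with preconditioned stochastic gradient Langevin dynamics. We give an elementary proof of their bound that uses one explicit test function and no Poisson equation. We assume a continuously differentiable model with bounded log-likelihood gradients, stable iterates, and a subsampled gradient that differs from the full gradient at some point. A logistic example shows that the last condition cannot simply be dropped if the constant is to be uniform in the memory parameter of the preconditioner. The proof also shows that, under these conditions, the bound never tends to zero. Under additional smoothness, moment and Poisson-equation conditions, we obtain a second bound that covers exact gradients and can be made small.

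**Index Terms**—Bayesian model selection, thermodynamic integration, Langevin dynamics, preconditioning, PARAFAC.

## I. INTRODUCTION

A PARAFAC model represents a three-way array by a sum of rank-one terms, and one must decide how many terms to use. The Bayesian answer is to compare marginal likelihoods. To do so on large datasets, Nguyen et al. [1] combined stochastic thermodynamic integration (STI) [2] with preconditioned stochastic gradient Langevin dynamics (PSGLD) [3]. Their main theorem bounds the bias of the resulting estimator.

The established route to such bounds [3]–[5] starts from a solution of a Poisson equation and expands it along the chain. For PSGLD one must also estimate an omitted drift term [3], and for STI one must add a quadrature error [2]. This route has two drawbacks. Firstly, it needs derivative bounds for a function that is known only implicitly. Secondly, the PSGLD preconditioner depends on the whole trajectory, and treating it as a function of the current point can identify the wrong limiting distribution, as Rensmeyer and Niggemann [6] observed.

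In this letter, we prove the bound of [1] by comparing each side with a constant. The bias is bounded above because the iterates are stable. The right-hand side is bounded below because the chain cannot avoid a ball on which subsampling changes the gradient. The argument needs bounded log-likelihood gradients and the existence of such a ball, but no Poisson equation, drift correction or quadrature estimate. It is contained in Sec. III. Secs. IV and V are complements that deal with the case where no such ball exists.

The scope needs one qualification. The regularity conditions of [1] are listed, with the proof, in a supplement that we could not consult. We therefore state our own conditions, and our comparison of methods is with [3]–[5]. Our requirement of nonzero gradient noise does not appear in the printed theorem. Sec. V shows that, without it, the inequality can fail for a logistic model with a Gaussian prior.

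## II. PRELIMINARIES

### A. Stochastic thermodynamic integration

Let $p(\theta)$ be a prior on $\mathbb R^d$ and let $\ell_n(\theta)=\log p(x_n|\theta)$ for $n=1,\dots,N$. For a batch $S\subseteq\{1,\dots,N\}$ of size $N_s$, put

$$\phi=\sum_{n=1}^N\ell_n,\qquad \phi_S=\frac N{N_s}\sum_{n\in S}\ell_n .$$

Let $f(t)$ be the mean of $\phi$ under the density $\pi_t\propto p\,e^{t\phi}$. The log-marginal likelihood, assumed finite, is $\mathcal L=\int_0^1f(t)\,dt$ [7]. At each temperature $t=i/T$, STI generates samples $\theta_l$ and batches $S_l$, whose dependence on $t$ we suppress. It returns

$$\hat{\mathcal L}=\frac1T\sum_{i=0}^{T-1}\frac{\hat f(i/T)+\hat f((i+1)/T)}2,\qquad \hat f(t)=\frac1L\sum_{l=1}^L\phi_{S_l}(\theta_l).\tag{1}$$

### B. Preconditioned SGLD

With the indexing of [1] and the usual Langevin scaling of the noise, the samples follow

$$\theta_l=\theta_{l-1}+\epsilon G_{l-1}b_l+\sqrt{2\epsilon G_{l-1}}\,\xi_l,\qquad b_l=\nabla(t\phi_{S_l}+\log p)(\theta_{l-1}).\tag{2}$$

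Here $\xi_l\sim\mathcal N(0,I)$ and $S_l$ has a fixed law. They are independent of each other and of the past, which includes the possibly random initial state. For a fixed $\sigma>0$, the preconditioner is given entrywise by

$$G_l=\operatorname{diag}\Big(\frac1{\sigma+\sqrt{v_l}}\Big),\qquad v_l=\alpha v_{l-1}+(1-\alpha)\bar g_l^{\,2},\qquad \bar g_l=\frac tN\nabla\phi_{S_l}(\theta_l).\tag{3}$$

The gradient noise enters through the operator

$$\Delta V_l=t\big(\nabla\phi_{S_l}(\theta_l)-\nabla\phi(\theta_l)\big)^{\top}G_l\nabla_\theta .$$

We take $\|\Delta V_l\|$ to be its norm on smooth 1-Lipschitz functions, which is the Euclidean length of its coefficient vector. We write

$$D=\max_t\frac1L\sum_{l=1}^L\mathbb E\|\Delta V_l\|.$$

The parameters range over $L,T\ge1$, $\alpha\in(0,1]$ and $\epsilon\in(0,\epsilon_0]$, for a fixed $\epsilon_0\le1$. Constants, including those in the hypotheses, do not depend on $L,T,\alpha,\epsilon,t$ or $l$. They may depend on the model, the data, the batch law and $\sigma$. The value of $C$ may change from line to line.

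## III. THE BIAS OF STI WITH PRECONDITIONED SGLD

We use the following conditions, in which $M$ is a constant.

**H1 (gradients).** The functions $\log p$ and $\ell_n$ are $C^1$, $\|\nabla\ell_n\|\le M$, and the entries of $v_0$ lie in $[0,M^2]$.

**H2 (stability).** For all $n$ and all $l\ge0$, $\mathbb E|\ell_n(\theta_l)|\le M$ and $\mathbb P(\|\theta_l\|\le M)\ge1/2$.

**H3 (subsampling).** There are a batch $S^*$ of probability $q>0$ and a point $\theta^*$ such that $\nabla\phi_{S^*}(\theta^*)\ne\nabla\phi(\theta^*)$.

Bounded gradients are also assumed in [3]. Given H1, a uniform bound on $\mathbb E\|\theta_l\|$ implies H2 after enlarging $M$, so H2 takes the place of the Lyapunov moment condition of [4]. For uniformly drawn batches with $N_s<N$, H3 holds unless all the functions $\nabla\ell_n$ coincide, as one sees by exchanging one index in a batch.

**Theorem 1.** *Under H1–H3,*

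$$\big|\mathbb E\hat{\mathcal L}-\mathcal L\big|\le C\Big(\frac1{L\epsilon}+D+\epsilon+\frac1{T^2}+\frac{1-\alpha}{\alpha^{3/2}}\Big),\tag{4}$$

*and the last two terms may be omitted.*

Inequality (4) is the bound of [1, Theorem 1]. The test function below is a radial barrier of the kind used for elliptic maximum principles [8]. Expanding a function along the chain and telescoping is standard [5].

*Proof.* By H2, $\mathbb E|\phi_{S_l}(\theta_l)|\le N^2M/N_s$. Since (1) is a convex combination of the values $\phi_{S_l}(\theta_l)$, the left side of (4) is at most $N^2M/N_s+|\mathcal L|$. It therefore suffices to show that

$$1\le C\Big(\frac1{L\epsilon}+D+\epsilon\Big).\tag{5}$$

We use only the chain at $t=1$. By H1 and (3), the entries of $v_l$ stay in $[0,M^2]$, so

$$\gamma I\preceq G_l\preceq\sigma^{-1}I,\qquad\gamma=1/(\sigma+M).\tag{6}$$

Move the origin to $\theta^*$. By H3, there are $r,\kappa>0$ such that $\|\nabla\phi_{S^*}-\nabla\phi\|\ge\kappa$ on $\{\|\theta\|\le2r\}$. By H2, there is $R>r$ such that $w(\theta)=R^2-\|\theta\|^2$ satisfies $\mathbb P(w(\theta_l)\ge1)\ge1/2$ for all $l$. By H1, there is $B$ such that $\|b_l\|\le B$ whenever $\|\theta_{l-1}\|<R$. Put $p_l=\mathbb P(\|\theta_{l-1}\|<r)$.

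*Step 1: the chain visits the small ball.* Let $F=\max(w,0)^k$ with an integer $k\ge4$. This function is $C^3$ and compactly supported. Condition on the past and on $S_l$, and abbreviate $(\theta,G,b)=(\theta_{l-1},G_{l-1},b_l)$. The step (2) is then Gaussian with mean $\epsilon Gb$ and covariance $2\epsilon G$.

If $\|\theta\|\ge R$, then $F(\theta)=0$, so $F$ cannot decrease. If $\|\theta\|<R$, Taylor's formula shows that the mean increment of $F$ is $\epsilon Q+O(\epsilon^{3/2})$, where

$$Q=b^\top G\nabla F+\operatorname{tr}(G\nabla^2F)=2kw^{k-2}\Big[2(k-1)\,\theta^\top G\theta-w\,\big(\operatorname{tr}G+\theta^\top Gb\big)\Big].$$

For $r\le\|\theta\|<R$, the bracket is at least $2(k-1)\gamma r^2-R^2(d+RB)/\sigma$. Fix $k$ so that this number is at least $1$. For $\|\theta\|<r$, the quantity $Q$ is bounded. Hence

$$Q\ge\mathbf 1\{w\ge1\}-C\,\mathbf 1\{\|\theta\|<r\}.$$

Taking expectations gives

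$$\mathbb EF(\theta_l)-\mathbb EF(\theta_{l-1})\ge\epsilon\big(\tfrac12-Cp_l-C\sqrt\epsilon\big).$$

Since $0\le F\le R^{2k}$, summing over $l$ yields

$$\frac12\le\frac{R^{2k}}{L\epsilon}+\frac CL\sum_{l=1}^Lp_l+C\sqrt\epsilon .\tag{7}$$

*Step 2: the visits contribute to $D$.* The event $\{\|\theta_{l-1}\|<r,\ S_l=S^*\}$ has probability $qp_l$. On this event, either the step is longer than $r$, or $\|\theta_l\|\le2r$ and hence $\|\Delta V_l\|\ge\gamma\kappa$. A step from the small ball has mean length $O(\sqrt\epsilon)$. Markov's inequality, applied to both alternatives, gives

$$qp_l\le C\sqrt\epsilon+\frac{\mathbb E\|\Delta V_l\|}{\gamma\kappa}.$$

Substituting into (7), we get $\frac12\le C\big(\frac1{L\epsilon}+D+\sqrt\epsilon\big)$. As $C\sqrt\epsilon\le\frac14+C^2\epsilon$, this proves (5). ∎

**Remark.** The proof applies to any temperature grid ending at $1$. If $\alpha$ is restricted to $(0,\alpha_0]$ with $\alpha_0<1$, the last term of (4) is itself bounded below. The first paragraph then proves (4) from H2 alone, with $C$ depending on $\alpha_0$. Thus H3 is needed only for uniformity as $\alpha\to1$.

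## IV. EXTENDING THE ANALYSIS TO EXACT GRADIENTS

By (5), under H1–H3 no tuning makes the right side of (4) tend to zero. We now give bounds that contain no $D$ and do not need H3. They follow the classical Poisson-equation method and require more regularity.

**H4.** The batches are unbiased, that is, $\mathbb E\phi_S=\phi$. The $\ell_n$ are $C^2$ with bounded Hessians, $\nabla\log p$ has polynomial growth, and $f\in C^2[0,1]$. Each moment of $\theta_l$ is uniformly bounded. The entries of $v_0$ are bounded below by a positive constant.

For a diagonal matrix $G$ in the range (6), define

$$\mathcal A_G\psi=(\nabla\log\pi_t)^\top G\nabla\psi+\operatorname{tr}(G\nabla^2\psi).$$

Call a family $\psi_t(\theta,G)$ *regular* if it is $C^4$ in $\theta$, and its $\theta$-derivatives of orders $0$ to $4$ and its Lipschitz constant in $G$ are at most $C(1+\|\theta\|^m)$ for some constant $m$. The drift correction of [3] is obtained by differentiating (3) with $v_{l-1}$ and $S_l$ held fixed:

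$$\Gamma_{l,i}=-\frac{(1-\alpha)\,\bar g_{l,i}\,\partial_i\bar g_{l,i}}{\sqrt{v_{l,i}}\,(\sigma+\sqrt{v_{l,i}})^2}.$$

**Theorem 2.** *Assume H1 and H4.*

*(a) If a regular family solves $\mathcal A_G\psi_t(\cdot,G)=\phi-f(t)$ for all $t$ and $G$, then*

$$\big|\mathbb E\hat{\mathcal L}-\mathcal L\big|\le C\Big(\frac1{L\epsilon}+\epsilon+\frac1{T^2}+\frac{1-\alpha}{\epsilon\sqrt\alpha}\Big).\tag{8}$$

*(b) Suppose instead that a regular family independent of $G$ satisfies $\mathcal A_{G_l}\psi_t+\Gamma_l^\top\nabla\psi_t=\phi-f(t)$ at $\theta_l$, almost surely for all $t$ and $l\ge1$. Then (8) holds with last term $(1-\alpha)/\sqrt\alpha$. In particular, (4) holds.*

The proof is in the supplementary document below. Part (a) gives a bias of order $L^{-1/2}$ when $\epsilon=L^{-1/2}$, $1-\alpha=1/L$ and $T\ge L^{1/4}$. Part (b) covers the literal reading of the Poisson hypothesis in [3], in which one function serves for every value of the preconditioner. That hypothesis is very restrictive: it must fail for the model with $s=0$ in the next section.

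## V. A COUNTEREXAMPLE

Take $d=1$, a standard Gaussian prior, and two logistic observations with offsets $0$ and $s\in[0,1]$:

$$\ell_1(\theta)=-\log(1+e^{-\theta}),\qquad\ell_2(\theta)=\ell_1(\theta+s).$$

Draw batches of size one uniformly, and set $\sigma=\epsilon_0=v_0=1$ and $\theta_0=0$.

**Proposition 1.** *This model satisfies H1, H2, H4 and the hypothesis of Theorem 2(a), uniformly in $s$. It satisfies H3 exactly when $s>0$. For $s=0$, no constant independent of $L,T,\epsilon,\alpha$ makes (4) true. As $s\downarrow0$, the smallest valid constant tends to infinity.*

Consequently, neither H3 nor the dependence of $C$ on the gradient noise can be removed from Theorem 1. The factor $1/\epsilon$ in the last term of (8) cannot be deleted either.

The mechanism is due to [6]: in one dimension, with exact gradients and vanishing step size, PSGLD targets a density proportional to $\pi_t/G$. In the supplementary document we justify this limit for the discrete chain and show that the error survives integration over $t$.

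## VI. CONCLUSION

For continuously differentiable models with bounded log-likelihood gradients, stable iterates and nonzero subsampling noise, the bias bound of [1] follows from a moment estimate and one barrier function. Without the noise, the bound can fail as $\alpha\to1$. Under the conditions of Theorem 2(a), the bias vanishes when $L\epsilon$ and $T$ tend to infinity while $\epsilon$ and $(1-\alpha)/\epsilon$ tend to zero.

## SUPPLEMENTARY DOCUMENT

Nothing in this part is used in the proof of Theorem 1.

### A. Proof of Theorem 2

Freezing the adapted parameter in a Poisson equation is a standard device in adaptive MCMC [9], and a slowly adapted Langevin preconditioner is analyzed in [10]. The logarithmic summation below is taken from [11].

*Variation of the preconditioner.* In each coordinate,

$$|\sqrt{v_l}-\sqrt{v_{l-1}}|\le\big(\sqrt{v_l}-\sqrt{\alpha v_{l-1}}\big)+(1-\sqrt\alpha)M\le(1-\alpha)\Big(\frac{\bar g_l^{\,2}}{\sqrt{v_l}}+M\Big).$$

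Hence $\|G_l-G_{l-1}\|+\|\Gamma_l\|\le C\rho_l$, where $\rho_l=(1-\alpha)(1+\|\bar g_l/\sqrt{v_l}\|)$. Again in each coordinate,

$$\frac{(1-\alpha)\bar g_l^{\,2}}{v_l}=1-\frac{\alpha v_{l-1}}{v_l}\le\log\frac{v_l}{\alpha v_{l-1}}\le\log\frac{v_l}{v_{l-1}}+\frac{1-\alpha}\alpha .$$

The terms $\log(v_l/v_{l-1})$ sum to at most $C$. With $\delta=(1-\alpha)/\sqrt\alpha+1/L$, it follows that

$$\frac1L\sum_{l=1}^L\rho_l^2\le C\Big(\frac{(1-\alpha)^2}\alpha+\frac{1-\alpha}L\Big)\le C\delta^2 .$$

The Cauchy–Schwarz inequality and the moment bounds now give

$$\frac1L\sum_{l=1}^L\mathbb E\Big[(1+\|\theta_l\|^m)\big(\|G_l-G_{l-1}\|+\|\Gamma_l\|\big)\Big]\le C\delta.\tag{9}$$

*Telescoping.* Given the past, the step (2) has mean $\epsilon G_{l-1}\nabla\log\pi_t(\theta_{l-1})$ and second-moment matrix $2\epsilon G_{l-1}+O(\epsilon^2)$. Its third moments, and its absolute moments of each order at least four, are $O(\epsilon^2)$. These errors carry polynomial factors in $\|\theta_{l-1}\|$, whose expectations are bounded. Taylor's formula with a fourth-order remainder therefore gives

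$$\mathbb E\big[\psi_t(\theta_l,G_{l-1})-\psi_t(\theta_{l-1},G_{l-1})\big]=\epsilon\,\mathbb E\,\mathcal A_{G_{l-1}}\psi_t(\theta_{l-1},G_{l-1})+O(\epsilon^2).$$

Replace $\psi_t(\theta_l,G_{l-1})$ by $\psi_t(\theta_l,G_l)$ and sum over $l$. Bounding the replacement errors by (9), we obtain

$$\Big|\frac1L\sum_{l=0}^{L-1}\mathbb E\,\mathcal A_{G_l}\psi_t(\theta_l,G_l)\Big|\le C\Big(\frac1{L\epsilon}+\epsilon+\frac\delta\epsilon\Big).$$

In case (a), the summand equals $\mathbb E\phi(\theta_l)-f(t)$. In case (b), there is no replacement error, so $\delta/\epsilon$ is absent. Substituting $\mathbb E\phi(\theta_l)-f(t)$ for the summand then changes the average by at most $C\delta$. This follows from (9) for $l\ge1$, and the term $l=0$ contributes $O(1/L)$.

*The estimator.* A second-order expansion, conditional on the past and on $S_l$, gives

$$\mathbb E\phi_{S_l}(\theta_l)=\mathbb E\phi_{S_l}(\theta_{l-1})+O(\epsilon)=\mathbb E\phi(\theta_{l-1})+O(\epsilon).$$

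Thus $|\mathbb E\hat f(t)-f(t)|$ is at most $C(\frac1{L\epsilon}+\epsilon+\frac\delta\epsilon)$ in case (a), and at most $C(\frac1{L\epsilon}+\epsilon+\delta)$ in case (b). The trapezoidal rule adds at most $\max|f''|/(12T^2)$. Inserting the value of $\delta$ proves both claims. ∎

### B. Proof of Proposition 1

*The hypotheses.* Put $u=\ell_1'=1/(1+e^\theta)$. This function is strictly decreasing, takes values in $(0,1)$ and has bounded derivatives. So H1 holds, $G_l\in[1/2,1]$, and H3 is equivalent to $s>0$. The batches are unbiased, and $f$ is smooth because $\phi$ grows at most linearly and the prior is Gaussian.

With $a=\epsilon G_{l-1}\in[\epsilon/2,\epsilon]$ and $y=t\phi_{S_l}'(\theta_{l-1})\in[0,2]$, the update reads

$$\theta_l=(1-a)\theta_{l-1}+ay+\sqrt{2a}\,\xi_l .$$

For each integer $j\ge1$, the binomial formula and convexity bound the conditional mean of $\theta_l^{2j}$ by

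$$(1-a)\theta_{l-1}^{2j}+C_ja\,(1+\theta_{l-1}^{2j-2})\le(1-\epsilon/4)\,\theta_{l-1}^{2j}+C_j'\epsilon .$$

Each moment is therefore uniformly bounded, which gives H2 and H4.

Define $\chi_t$ by $\chi_t(0)=0$ and

$$\chi_t'(\theta)=\frac1{\pi_t(\theta)}\int_{-\infty}^\theta(\phi-f(t))\,\pi_t=-\frac1{\pi_t(\theta)}\int_\theta^\infty(\phi-f(t))\,\pi_t .$$

The slope $(\log\pi_t)'=t\phi'-\theta$ is at most $-1$ for $\theta\ge3$ and at least $1$ for $\theta\le-3$. Hence $|\chi_t'|\le C(1+|\theta|)$. The equation $\chi_t''+(\log\pi_t)'\chi_t'=\phi-f(t)$ then gives polynomial bounds on the higher derivatives. So $\psi_t(\theta,G)=\chi_t(\theta)/G$ satisfies the hypothesis of Theorem 2(a).

*Failure at $s=0$.* Here $\phi_S=\phi$, $D=0$ and $\bar g_l=tu(\theta_l)$. Fix $t$ and $\alpha<1$, take $L=\lceil\epsilon^{-2}\rceil$, and let $\epsilon\to0$.

Since $\mathbb E|\theta_l-\theta_{l-1}|\le C\sqrt\epsilon$, the numbers $e_l=\mathbb E|v_l-t^2u(\theta_l)^2|$ satisfy $e_l\le\alpha e_{l-1}+C\sqrt\epsilon$. Their average therefore tends to zero. With $W=1+tu$, we get

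$$\frac1L\sum_{l=0}^{L-1}\mathbb E\Big|G_l-\frac1{W(\theta_l)}\Big|\le\Big(\frac1L\sum_{l=0}^{L-1}e_l\Big)^{1/2}\longrightarrow0.\tag{10}$$

The averaged laws of $\theta_0,\dots,\theta_{L-1}$ are tight. Let $\mu$ be a weak limit point. For smooth, compactly supported $h$, Taylor expansion and telescoping give

$$\frac1L\sum_{l=0}^{L-1}\mathbb E\,\mathcal A_{G_l}h(\theta_l)=O\Big(\frac1{L\epsilon}+\epsilon\Big).$$

Together with (10), this implies

$$\int\big(h''+(\log\pi_t)'h'\big)\,\frac{d\mu}W=0 .$$

Thus $\nu=\mu/(W\pi_t)$ solves $(\pi_t\nu')'=0$ in the sense of distributions, and so $\nu=c_1+c_2\int_0^\theta\pi_t^{-1}$. The integral is unbounded above and below, while $\nu\ge0$. Hence $c_2=0$ and $\mu\propto W\pi_t$.

The limit point is therefore unique. The moment bounds give uniform integrability of $\phi$, and shifting the summation index costs $O(1/L)$. Consequently,

$$\mathbb E\hat f(t)\longrightarrow f(t)+\beta(t),\qquad\beta(t)=\frac{t\operatorname{Cov}_{\pi_t}(\phi,u)}{\int W\pi_t}.$$

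The function $\beta$ is continuous and does not depend on $\alpha$. It is negative for $t>0$, because $\phi$ is strictly increasing and $u$ is strictly decreasing.

Now let $\epsilon\to0$, then $T\to\infty$, then $\alpha\to1$. The left side of (4) tends to $|\int_0^1\beta|>0$, while the sum in parentheses tends to $0$. So no constant makes (4) true.

*Small $s$.* Given $K$, choose $L,T,\epsilon,\alpha$ so that, at $s=0$, the ratio of the left side of (4) to the sum in parentheses exceeds $K$. Keep these parameters, and drive the chains for all $s$ with the same batches and Gaussian variables. The iterates are then continuous in $s$. By the moment bounds, $\mathbb E\hat{\mathcal L}$ is continuous in $s$, and so is $\mathcal L$ by dominated convergence. Moreover, $D\le Cs$. The ratio therefore exceeds $K$ for all sufficiently small $s>0$. ∎
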